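# Minimax Exponent for the Intercept Function in Functional Coefficient Partially Linear Median Regression with Randomized Regressors

Claude

*Autonomous unpublished manuscript*

Least absolute deviation theory for the functional coefficient partially linear model takes the coefficient functions to be as smooth as the intercept function. We ask how much of this smoothness is needed to estimate the intercept. We consider Hölder classes and median-zero errors whose density is bounded, and bounded below near zero. The $p$ regressors are independent of the other covariates and of the error, and their density is bounded below near the origin. In this setting we determine the pointwise minimax rate up to logarithmic factors. It has three regimes. For $p=1$, any positive smoothness gives the same rate as a known coefficient function. For $p\ge2$, there is a sharp smoothness threshold below which every estimator loses a power of the sample size.

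## 1. Introduction

The subject of this paper is the functional coefficient partially linear regression (FCPLR) model

$$Y=a_0(X)+\sum_{j=1}^p a_j(U)Z_j+\varepsilon=a_0(X)+\mathbf a(U)^\top Z+\varepsilon, \tag{1.1}$$

where $X\in[0,1]^d$, $U\in[0,1]^q$, $Z\in\mathbb R^p$, and the error has conditional median zero. Here $a_0$ is the intercept function and $a_1,\dots,a_p$ are the coefficient functions. We allow $d=0$, which means that $a_0$ is constant.

Wong et al. [1] introduced the model and estimated it by least squares. Feng, Zuo and Liu [2] proposed an integrated local linear least absolute deviation (LAD) estimate. They take all the functions to be twice continuously differentiable, and the error to be independent of $Z$ given $(X,U)$, with a density that is merely continuous near zero. Related quantile models are treated in [3–5]. For additive and varying coefficient quantile models, [6, 7] show that a component can be estimated as well as if the others were known, provided that the components and the error density are sufficiently smooth.

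This leaves a basic question. *How smooth must the coefficient functions be for the intercept to be estimable at this oracle rate, and what is the best rate otherwise?*

We answer it when $Z$ is independent of $(X,U,\varepsilon)$ and has a density bounded below near the origin, as in the simulation design of [2]. No moment condition is placed on $\varepsilon$. Let $a_0$, $\mathbf a$ and the error density have Hölder smoothness $\beta>0$, $\gamma>0$ and $\kappa\ge0$, respectively. Put $s=1+\kappa$, $\mu=\gamma/(2\gamma+q)$, and

$$\nu_0=\frac1{2+d/\beta},\qquad \nu_1=\frac{1+p\mu}{2+d/\beta+(p-1)/s},\qquad \nu_2=\frac1{2+d/\beta+(q/\gamma-1)/s}.$$

Thus $n^{-\nu_0}$ is the oracle rate, and $n^{-\mu}$ is the usual rate for $\mathbf a$. Under the assumptions of Section 2, with sufficiently large class bounds, the minimax risk for $a_0(x_0)$ is $n^{-\nu}$ up to logarithmic factors, where

$$\nu=\min\{\nu_0,\max(\nu_1,\nu_2)\}. \tag{1.2}$$

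In particular, the oracle exponent is attainable if and only if

$$\gamma\ge q\qquad\text{or}\qquad s\mu\ge\Bigl(1-\frac1p\Bigr)\nu_0. \tag{1.3}$$

For comparison, when $\kappa\le1$ the usual analysis of a plug-in sign score leaves a remainder $O(n^{-s\mu})$ even after orthogonalization, and so requires $s\mu\ge\nu_0$. For $d=0$ and $\kappa=1$ this is the familiar $n^{-1/4}$ condition on a nuisance estimate [8]. Condition (1.3) is weaker for every $p$, and it is necessary. To our knowledge, neither it nor the rate (1.2) has been obtained before.

The exponents have a simple heuristic explanation. A median depends on fine features of the error distribution, and a feature of width $w$ contributes variance of order $w$. An error $r$ in $\mathbf a$ blurs that feature unless $|Z|\lesssim w/r$. Keeping only such observations raises the variance to $w(r/w)^p$, which gives $\nu_1$. One may instead search over all coefficient functions at precision $w$, at the entropy cost $w^{-q/\gamma}$, which gives $\nu_2$. The lower bound shows that no method improves on the better of these two exponents.

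Several ingredients have precedents. Smoothed LAD criteria appear in [9], and balancing weights in [10]. Fourier inversion in the regressors is standard for estimating the density of random coefficients [11–13]. Our max–min rule is that of Juditsky and Nemirovski [14] for linear functionals on unions of convex sets; see also [15]. Hiding a signal along an unpredictable path is an idea of Arias-Castro et al. [16], and we bound the overlap of two paths by the moment method of local nondeterminism [17].

Section 2 constructs the estimate, and Section 3 states the upper and lower bounds. Section 4 works out examples. The proofs are in Section 5, and the standard inequalities that they use are listed in the Appendix.

## 2. Multiscale Least Absolute Deviation Estimate

If $\mathbf a$ were known, a local polynomial LAD fit would make a weighted sum of residual signs small. We estimate the expectation of that sum one frequency band at a time.

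For $t>0$, let $\|f\|_{C^t}$ be the maximum of the supremum norms of the derivatives of order at most $m=\lceil t\rceil-1$ and the $(t-m)$-Hölder constants of those of order $m$. For continuous $f$, let $\|f\|_{C^0}=\sup|f|$. Fix $L\ge1$ and $x_0\in(0,1)^d$. The observations are i.i.d. from a law in the class $\mathcal P$ defined by (1.1) and the following conditions.

**Assumptions**

1. $(X,U)$ has a density between $1/L$ and $L$.
2. $Z$ is independent of $(X,U)$ and has a density $f_Z$ with $f_Z(z)\ge1/L$ for $|z|\le1$.
3. Given $(X,U)=(x,u)$, the error is independent of $Z$ and has distribution function $G(\cdot\mid x,u)$ with $G(0\mid x,u)=1/2$.
4. The corresponding density satisfies $\|g(\cdot\mid x,u)\|_{C^\kappa}\le L$, and $g(t\mid x,u)\ge1/L$ for $|t|\le1/L$.
5. $\|a_0\|_{C^\beta}\le L$ and $\|a_j\|_{C^\gamma}\le L$ for $1\le j\le p$.

All the densities are unknown, and $g$ need only be measurable in $(x,u)$.

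For the construction we take the sample size to be $2n$, and index each half by $i=1,\dots,n$. From now on $Z_i$ is the regressor vector of observation $i$. The *grid* is the set of vectors or matrices, of the required size, with entries in $n^{-1}\mathbb Z\cap[-L,L]$. We write $\mathcal Ff(y)=\int f(z)e^{-\mathrm i y^\top z}dz$.

### 2.1. Pilot Estimate of the Coefficient Functions

This step uses the first half of the sample. Put $r=(\log n/n)^\mu$, and partition $[0,1]^q$ into cubes $I$ with side $\delta=1/\lceil r^{-1/\gamma}\rceil$ and centers $u_I$. Let $Q_I(u)$ list the monomials of degree less than $\gamma$ in $(u-u_I)/\delta$. Let $\bar Z$ be the average of those $Z_i$ with $|Z_i|\le1$, and set $\zeta_i=(Z_i-\bar Z)1\{|Z_i|\le1\}$.

Choose a matrix $\hat A_I$ in the grid that minimizes the Euclidean norm of

$$\hat M_I(A)=\frac1{n\delta^q}\sum_{i:\,U_i\in I}\zeta_iQ_I(U_i)^\top\arctan\{Z_i^\top AQ_I(U_i)-Y_i\}. \tag{2.1}$$

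The pilot estimate is $\hat{\mathbf a}=\hat A_IQ_I$ on $I$.

### 2.2. Estimate of the Intercept Function

This step uses the second half. The tuning quantities $h,J,w_j,\rho_j,\mathcal N_j$ are specified in Section 2.3.

*Kernels.* Let $\phi$ be a real even function such that $\mathcal F\phi$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set

$$S(t)=\int_0^t\phi,\qquad \psi(t)=S(t)-S(t/2).$$

Then $S$ is a smoothed version of $\frac12\operatorname{sgn}$, and $\mathcal F\psi$ is smooth and supported in $\{1/2\le|\xi|\le2\}$.

Let $k\ge0$ be a smooth even function on $\mathbb R^p$, supported in $\{|z|\le1/2\}$, such that $\chi=\mathcal Fk$ satisfies

$$|\chi(y)|\le Ce^{-c\sqrt{|y|}},\qquad \sum_{m\in\mathbb Z^p}\chi(y-m)=1. \tag{2.2}$$

For example, take the density of $c_0\sum_{l\ge1}l^{-2}V_l$, where $c_0$ is small and the $V_l$ are independent and uniform on $[-1,1]^p$. Multiply it by a constant so that $k(0)=(2\pi)^{-p}$. For large $|y|$, at least $c\sqrt{|y|}$ factors of the characteristic function have modulus at most $1/2$, which gives the first property. The second is Poisson summation. Write $k_\sigma(z)=\sigma^{-p}k(z/\sigma)$.

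*Weights.* Fix an integer $M>2/\mu$. Let $\Pi(z)$ list the monomials of degree less than $M$, multiplied by $1\{|z|\le1\}$. Put

$$\hat\Sigma=\frac1n\sum_i\Pi(Z_i)\Pi(Z_i)^\top,\qquad v_i^0=\Pi(0)^\top\hat\Sigma^{-1}\Pi(Z_i).$$

Then

$$\frac1n\sum_i v_i^0f(Z_i)=f(0)\quad\text{for every polynomial $f$ of degree less than }M. \tag{2.3}$$

Next, let $(v_i)\in[0,L]^n$ be the vector of least Euclidean norm such that

$$\Bigl|\frac1n\sum_i v_ik_\sigma(Z_i)e^{-\mathrm i y^\top Z_i/\sigma}-\chi(y)\Bigr|\le\frac{\log n}{\sqrt{n\sigma^p}} \tag{2.4}$$

whenever $|y|\le n$, $0<\sigma\le2$ and $n\sigma^p\ge\log^2n$.

*Scores.* Let $P(x)$ list the monomials of degree less than $\beta$ in $(x-x_0)/h$, beginning with $1$. Put $K(x)=h^{-d}P(x)1\{|x-x_0|_\infty\le h\}$. For $d=0$, take $P=K=1$. The low-frequency score is

$$T_0(\theta)=\frac1n\sum_i v_i^0K(X_i)\,S\Bigl(\frac{\theta^\top P(X_i)+\hat{\mathbf a}(U_i)^\top Z_i-Y_i}{w_0}\Bigr).$$

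For $1\le j\le J$ and $m\in\mathbb Z^p$, put $\tau_j=w_j/\rho_j$ and define the real function

$$F_{jm}(t,z)=\frac1{2\pi}\int\mathcal F\psi(\xi)\,e^{\mathrm i\xi(t+\rho_jm^\top z)/w_j}\,k_{\tau_j/|\xi|}(z)\,d\xi.$$

The set $\mathcal N_j$ is a finite collection of candidates for $\mathbf a$. For $b,\tilde b\in\mathcal N_j$, let $\mathcal M_j(u;b,\tilde b)$ consist of the points of $\mathbb Z^p$ within distance $\log^3n$ of $b(u)/\rho_j$ or of $\tilde b(u)/\rho_j$. Define

$$T_j(\theta;b,\tilde b)=\frac1n\sum_i v_iK(X_i)\sum_{m\in\mathcal M_j(U_i;b,\tilde b)}F_{jm}\bigl(\theta^\top P(X_i)-Y_i,Z_i\bigr),$$

$$T_j(\theta)=\max_{b\in\mathcal N_j}\min_{\tilde b\in\mathcal N_j}T_j(\theta;b,\tilde b), \tag{2.5}$$

where the maximum and minimum are taken coordinatewise.

Let $\hat\theta$ minimize $|\sum_{j=0}^JT_j(\theta)|$ over the grid. The estimate $\hat a_0(x_0)$ is the first coordinate of $\hat\theta$. If any ingredient is undefined, set $\hat a_0(x_0)=0$.

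### 2.3. Selection of Bandwidths

Take

$$\Delta=n^{-\nu},\quad h=\Delta^{1/\beta},\quad w_j=2^{-j}\sqrt r,\quad J=\min\{j\ge0:w_j\le\Delta^{1/s}\}.$$

- If $\nu_1\ge\nu_2$, let $\mathcal N_j=\{\hat{\mathbf a}\}$ and $\rho_j=\max(w_j,r)$.
- If $\nu_1<\nu_2$, let $\mathcal N_j$ be a smallest $w_j$-net, in supremum norm, of the functions $\mathbf a$ allowed by Assumption 5, and let $\rho_j=w_j$.

## 3. Asymptotic Theory

Positive constants $c,C$ may depend on $p,d,q,\beta,\gamma,\kappa,L,x_0$, and in Theorem 3.2 also on the fixed design. All bounds are asserted for sufficiently large $n$.

**Theorem 3.1.** *Under Assumptions 1–5, the estimate of Section 2 satisfies*

$$\sup_{\mathcal P}E|\hat a_0(x_0)-a_0(x_0)|\le n^{-\nu}(\log n)^C.$$

*If $\max(\nu_1,\nu_2)>\nu_0$, the right side can be replaced by $Cn^{-\nu_0}$.*

**Theorem 3.2.** *Fix a law of $(X,U,Z)$ satisfying Assumptions 1 and 2. Suppose that $Z$ has finite moments of all orders and an integrable characteristic function, as a nonsingular Gaussian vector does. Let $\mathcal P_0$ consist of the members of $\mathcal P$ with this design. If $L$ is sufficiently large, then*

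$$\inf_{\tilde a}\sup_{\mathcal P_0}E|\tilde a-a_0(x_0)|\ge c\max\bigl\{n^{-\nu_0},\;n^{-\nu}(\log n)^{-p-1}\bigr\},$$

*where the infimum is over all estimators based on $n$ observations.*

The two inequalities in (1.3) are equivalent to $\nu_2\ge\nu_0$ and $\nu_1\ge\nu_0$, respectively. This gives the following answer to our question.

**Corollary 3.3.** *For sufficiently large $L$, the minimax risk over $\mathcal P$ is $n^{-\nu}$ up to powers of $\log n$. Moreover, $\nu=\nu_0$ if and only if (1.3) holds. If one of its inequalities holds strictly, the risk is of exact order $n^{-\nu_0}$. This is the case for every $\gamma>0$ when $p=1$.*

*Remark 3.4.* The threshold is caused by the median. Suppose instead that $E(\varepsilon\mid X,U)=0$ and $E(\varepsilon^2\mid X,U)\le L$. By (2.3), the score

$$n^{-1}\sum_i v_i^0K(X_i)\{\theta^\top P(X_i)-Y_i\}$$

has conditional mean $E[K(X)\{\theta^\top P(X)-a_0(X)\}]$ given the $Z_i$. Its stochastic error is of order $(nh^d)^{-1/2}$. It therefore yields the rate $n^{-\nu_0}$ for every $p$ and every bounded $\mathbf a$.

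*Remark 3.5.* The error laws used in Theorem 3.2 have exponential tails and depend on the covariates only through $X$. For $d=0$, the lower bound thus holds with errors independent of all the covariates.

*Remark 3.6.* We do not determine the power of $\log n$ when $\max(\nu_1,\nu_2)\le\nu_0$. Regressors that depend on $(X,U)$, or whose support omits the origin, are not covered. The estimate uses the class parameters and is designed to establish the rate, not for fast computation.

## 4. Examples

The first three examples have $d=1$, $\beta=2$ and $\kappa=0$, so that $\nu_0=2/5$.

**The simulation design of [2].** Here $q=1$, $p=2$ and $Z$ is Gaussian. Then

$$\nu=\min\Bigl\{\frac25,\ \frac{2(4\gamma+1)}{7(2\gamma+1)}\Bigr\}.$$

The oracle exponent is attainable exactly when $\gamma\ge1/3$.

**The effect of the number of regressors.** For $q=1$ and $\gamma=1/2$, all three regimes occur.

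| Number of regressors | Minimax exponent |
|---|---|
| $p\le2$ | $\nu_0=2/5$ |
| $3\le p\le16$ | $\nu_1=(p+4)/(4p+6)$ |
| $p\ge16$ | $\nu_2=2/7$ |

**Twice differentiable coefficients.** For $\gamma=2$, the oracle exponent is lost exactly when $q\ge3$ and $(p-1)(q-1)>5$.

**A constant intercept.** Let $d=0$ and $\kappa=1$. Root-$n$ estimation is possible if

$$\frac\gamma q>\frac{p-1}{2(p+1)},$$

and impossible under the reverse strict inequality. The $n^{-1/4}$ condition would require $\gamma/q>1/2$.

## 5. Proofs of the Main Results

By Assumptions 2 and 3, $Z$ is independent of $(X,U,\varepsilon)$. The triples $(X_i,U_i,\varepsilon_i)$ therefore remain i.i.d. when we condition on all the $Z_i$.

We use the following observation twice. Suppose that $\theta^*$ has entries in $[-L,L]$ and that $c|\theta-\theta^*|\le|\Psi(\theta)|\le C|\theta-\theta^*|$ on the grid. Let $\hat\theta$ minimize $|\hat\Psi|$ over the grid. Comparison with the grid point nearest to $\theta^*$ gives

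$$|\hat\theta-\theta^*|\le C\max_{\rm grid}|\hat\Psi-\Psi|+C/n. \tag{5.1}$$

**Lemma 5.1.** *With probability $1-O(1/n)$, in each half of the sample the smallest eigenvalue of $\hat\Sigma$ is at least $c$, and the constraints (2.4) are feasible. In that case $|v_i^0|\le C$ and $n^{-1}\sum_i(y^\top\zeta_i)^2\ge c|y|^2$ for all $y\in\mathbb R^p$.*

*Proof.* The eigenvalue bound follows from Assumption 2 and (A.1). It implies both final assertions, because $y^\top(z-\bar Z)$ is a polynomial whose coefficient vector has norm at least $|y|$.

For (2.4), try $v_i=1\{|Z_i|\le1\}/f_Z(Z_i)$. The summands have mean $\chi(y)$. Their moduli and second moments are at most $C\sigma^{-p}$. The right side of (2.4) is at most $1$, so by (A.1) half of it is exceeded with probability at most $4e^{-c\log^2n}$. Both sides are Lipschitz in $(\sigma,y)$ with constant $n^C$, and the right side is at least $n^{-1/2}$. A union bound over a net of polynomial size finishes the proof. ∎

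**Lemma 5.2.** *With probability $1-O(1/n)$, $\|\hat{\mathbf a}-\mathbf a\|_\infty\le Cr$.*

*Proof.* Condition on regressors satisfying Lemma 5.1. Put

$$H(t\mid x,u)=E[\arctan\{t-a_0(x)-\varepsilon\}\mid X=x,U=u].$$

Then $H'\le1$, and $H'\ge c$ on bounded intervals by Assumption 4.

Let $A^*Q_I$ be the Taylor polynomial of $\mathbf a$ at $u_I$, and write $y(u)=(A-A^*)Q_I(u)$. The conditional mean of $\hat M_I(A)$ is within $C\delta^\gamma$ of

$$M_I(A)=\delta^{-q}\frac1n\sum_i\zeta_i\,E\bigl[1_I(U)Q_I(U)^\top H(Z_i^\top y(U)\mid X,U)\bigr],$$

where the expectation is over $(X,U)$ only. Since $\sum_i\zeta_i=0$, we may subtract $H(\bar Z^\top y(U)\mid X,U)$ from the last factor. This gives $|M_I(A)|\le C|A-A^*|$ and

$$\langle A-A^*,M_I(A)\rangle\ge c\,\delta^{-q}E\Bigl[1_I(U)\frac1n\sum_i(\zeta_i^\top y(U))^2\Bigr]\ge c|A-A^*|^2.$$

By (A.1), with probability $1-O(1/n)$, every $\hat M_I(A)$ with $A$ in the grid is within $C\sqrt{\log n/(n\delta^q)}\le Cr$ of its mean. Now apply (5.1). ∎

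For the rest of the upper bound, condition on the first half of the sample and on all the $Z_i$, and assume the conclusions of Lemmas 5.1 and 5.2. Put

$$N=nh^d,\qquad D_j=\tau_j^{-p}(1+\log|\mathcal N_j|),\qquad V=\max_{1\le j\le J}\frac{w_jD_j}{N\Delta^2},$$

with $V=0$ if $J=0$. Note that $N\Delta^2=n^{1-\nu/\nu_0}\ge1$ and $J\le C\log n$. Also $w_j>\Delta^{1/s}/2\ge\Delta/2$ for $1\le j\le J$.

If $\nu_1\ge\nu_2$, then $w_jD_j\le w_0+r^pw_j^{1-p}$, and hence

$$V\le w_0+C(\log n)^p\,n^{-(1+p\mu)(1-\nu/\nu_1)}.$$

If $\nu_1<\nu_2$, then $w_jD_j\le Cw_j^{1-q/\gamma}$ by (A.3). Hence $V\le Cn^{-(1-\nu/\nu_2)}$ when $\gamma\le q$, and $V\le Cw_0^{1-q/\gamma}$ when $\gamma>q$. In all cases,

$$V\le C(\log n)^p,\qquad\text{and}\qquad V\le Cn^{-c}\ \text{ if }\max(\nu_1,\nu_2)>\nu_0. \tag{5.2}$$

Finally, let $\eta_\theta=\theta^\top P(X)-a_0(X)-\varepsilon$, and define

$$\Psi_0(\theta)=E[K(X)S(\eta_\theta/w_0)],\qquad \Psi_j(\theta)=E[K(X)\psi(\eta_\theta/w_j)]\quad(j\ge1).$$

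**Lemma 5.3.** *With conditional probability $1-O(1/n)$, for all $1\le j\le J$,*

$$\max_{\rm grid}|T_j-\Psi_j|\le(\log n)^C\Delta(\sqrt V+V)+C/n.$$

*Proof.* Drop the subscript from $w_j,\rho_j,\tau_j$. There is $b^*\in\mathcal N_j$ with $\|b^*-\mathbf a\|_\infty\le C\rho$. We first treat pairs $(b,\tilde b)$ that contain $b^*$. Write $\mathcal M(u)=\mathcal M_j(u;b,\tilde b)$. This set has at most $C(\log n)^{3p}$ elements.

For $m\in\mathcal M(u)$, put $y=\mathbf a(u)/\rho-m$. Then $|y|\le C/\Delta+\log^3n\le n$. Moreover,

$$n\tau^p\ge N/D_j\ge1/(2V\Delta),$$

which grows polynomially by (5.2). Thus (2.4) applies with $\sigma=\tau/|\xi|$ for all $1/2\le|\xi|\le2$.

*The mean.* By the definition of $F_{jm}$,

$$\frac1n\sum_i v_iF_{jm}(t-\mathbf a(u)^\top Z_i,Z_i)=\frac1{2\pi}\int\mathcal F\psi(\xi)e^{\mathrm i\xi t/w}\Bigl\{\frac1n\sum_i v_ik_\sigma(Z_i)e^{-\mathrm i\operatorname{sgn}(\xi)y^\top Z_i/\sigma}\Bigr\}d\xi.$$

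Since $\chi$ is even, (2.4) and Plancherel's identity show that this equals $\psi(t/w)\chi(y)+e_y(t)$, where

$$\int e_y(t)^2dt\le\frac{Cw\log^2n}{n\tau^p}.$$

Given $(X,U)$, the variable $\eta_\theta$ has density at most $L$. Therefore $E(|e_y(\eta_\theta)|\mid X,U)\le\sqrt L\,\|e_y\|_2$.

The set $\mathcal M(u)$ contains all lattice points within $\log^3n-C$ of $\mathbf a(u)/\rho$. By (2.2),

$$\sum_{m\in\mathcal M(u)}\chi(\mathbf a(u)/\rho-m)=1+O(1/n).$$

As $E|K(X)|\le C$, we conclude that

$$|ET_j(\theta;b,\tilde b)-\Psi_j(\theta)|\le(\log n)^C\sqrt{wD_j/N}+C/n. \tag{5.3}$$

*The deviation.* The summands of $T_j(\theta;b,\tilde b)$ are independent and bounded by $(\log n)^Ch^{-d}\tau^{-p}$. By Plancherel's identity,

$$\int F_{jm}(t,Z_i)^2dt=\frac w{2\pi}\int|\mathcal F\psi(\xi)|^2k_\sigma(Z_i)^2d\xi,$$

which does not depend on $m$. Since $k\ge0$, (2.4) at $y=0$ gives $n^{-1}\sum_i v_i^2k_\sigma(Z_i)^2\le C\tau^{-p}$. Using $g\le L$ and $E|K(X)|^2\le Ch^{-d}$, we find that the average second moment of the summands is at most $(\log n)^Ch^{-d}w\tau^{-p}$.

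Apply (A.1) with $x=C(\log n+\log|\mathcal N_j|)$, and take a union bound over $j$, the grid and the pairs. With probability $1-O(1/n)$, all deviations from the means are at most

$$(\log n)^C\bigl\{\sqrt{wD_j/N}+D_j/N\bigr\}\le(\log n)^C\Delta(\sqrt V+2V).$$

Together with (5.3), this proves the asserted bound for every pair containing $b^*$. Finally, in each coordinate,

$$\min_{\tilde b}T_j(\theta;b^*,\tilde b)\le T_j(\theta)\le\max_bT_j(\theta;b,b^*),$$

so the bound also holds for $T_j(\theta)$. ∎

*Proof of Theorem 3.1.* Expand $z\mapsto S(\{\eta_\theta+(\hat{\mathbf a}-\mathbf a)(U)^\top z\}/w_0)$ about $z=0$. By (2.3) and Lemma 5.2,

$$|ET_0(\theta)-\Psi_0(\theta)|\le C(r/w_0)^M\le C/n.$$

Also $S(t/w_0)=\int\phi(v)(1\{t\ge w_0v\}-\frac12)\,dv$. Apply (A.2) to the half-spaces in the variables $(P(X_i),\,Y_i-\hat{\mathbf a}(U_i)^\top Z_i)$. This gives

$$E\max_{\rm grid}|T_0-ET_0|\le CN^{-1/2}\le C\Delta.$$

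The functions $\Psi_j$ telescope, so that

$$\sum_{j=0}^J\Psi_j(\theta)=E\Bigl[K(X)\int\phi(v)\bigl\{G(\theta^\top P(X)-a_0(X)-w_Jv\mid X,U)-\tfrac12\bigr\}dv\Bigr].$$

Let $\theta^{*\top}P$ be the Taylor polynomial of $a_0$ at $x_0$. The function $\phi$ decreases rapidly, has integral $1$, and all its higher moments vanish. By Assumptions 4 and 5, the last display is therefore within $C(w_J^s+h^\beta)\le C\Delta$ of

$$\Psi(\theta)=E\bigl[K(X)\{G((\theta-\theta^*)^\top P(X)\mid X,U)-\tfrac12\}\bigr].$$

On bounded intervals, $ct^2\le t\{G(t\mid x,u)-\frac12\}\le Lt^2$. Hence $(\theta-\theta^*)^\top\Psi(\theta)\ge c|\theta-\theta^*|^2$ and $|\Psi(\theta)|\le C|\theta-\theta^*|$, so (5.1) applies.

The exceptional events have total probability $O(1/n)$, and the loss is at most $2L$. Combining the bounds above with Lemma 5.3 gives

$$E|\hat a_0(x_0)-a_0(x_0)|\le C\Delta+(\log n)^C\Delta(\sqrt V+V).$$

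Both assertions now follow from (5.2). ∎

*Proof of Theorem 3.2.* In this proof $\Delta,h,w,\delta,\rho$ are chosen afresh.

Let $g_*$ be a smooth positive even density that is constant on $[-3,3]$ and proportional to $e^{-|t|}$ for $|t|\ge4$. Let $G_*$ be its distribution function, and put $\lambda=\log g_*$. Both $\lambda'$ and $\lambda''$ are bounded.

In any dimension, let $B$ denote a smooth function with values in $[0,1]$ that equals $1$ for $|t|_\infty\le1/2$ and vanishes for $|t|_\infty\ge1$. For small $\Delta$, put

$$h=\Delta^{1/\beta},\qquad \alpha(x)=\Delta B((x-x_0)/h),$$

with $\alpha=\Delta$ if $d=0$. Then $\|\alpha\|_{C^\beta}$ is bounded.

First take $\mathbf a=0$, error density $g_*$, and $a_0\in\{0,\alpha\}$. The Kullback–Leibler divergence between the two sample laws is at most $Cnh^d\Delta^2$. With $\Delta$ a small multiple of $n^{-\nu_0}$, (A.4) gives the lower bound $cn^{-\nu_0}$.

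It remains to treat the case $\nu=\max(\nu_1,\nu_2)<\nu_0$. From now on, let $\Delta=n^{-\nu}(\log n)^{-p-1}$.

**Step 1. Two families of laws.** Choose a smooth function $\omega$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$, with $\int t^j\omega(t)dt=0$ for $0\le j<p$. The moment conditions can be met by adjusting $\omega$ on $(1/2,1)$. Put $w=2(1+\|\omega'\|_\infty)\Delta^{1/s}$.

Under hypothesis $0$, let $a_0=0$ and let the error density be $g_*$. Under hypothesis $1$, let $a_0=\alpha$ and

$$G(t\mid x,u)=G_*(t+\alpha(x))-g_*(0)\,\alpha(x)\,\omega\Bigl(\frac{t+\alpha(x)}w\Bigr).$$

This equals $1/2$ at $t=0$. Its derivative is at least $g_*(t+\alpha(x))/2$ and has $C^\kappa$ norm at most $C(1+\Delta w^{-s})$, which is bounded independently of $n$ and $L$. Assumptions 3 and 4 therefore hold for large $L$.

Under hypothesis $\iota\in\{0,1\}$, the conditional density of $Y$ is

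$$g_*(y-\mathbf a(u)^\top z)\,(1-\iota W_{\mathbf a}),\qquad W_{\mathbf a}=\frac{\alpha(x)}w\,\omega'\Bigl(\frac{y-\mathbf a(u)^\top z}w\Bigr). \tag{5.4}$$

Both hypotheses use the same prior on $\mathbf a$. Choose $l_0$ so that $\delta=2^{-l_0}\asymp n^{-1/(2\gamma+q)}$, and let $l_1=\lceil\gamma^{-1}\log_2n\rceil$. Set

$$\mathbf a(u)=\frac1{\log n}\sum_{l=l_0}^{l_1}2^{-l\gamma}\sum_{k\in\{0,\dots,2^l\}^q}\vartheta_{lk}B_{lk}(u),\qquad B_{lk}(u)=B(2^lu-k),$$

where the $\vartheta_{lk}$ are independent and uniform on $[-1,1]^p$. Each of the $O(\log n)$ levels in the sum has bounded $C^\gamma$ norm, so Assumption 5 holds for large $L$. With $\rho=\delta^\gamma/\log n$, we have

$$\|\mathbf a\|_\infty\le C\rho,\qquad n\delta^q\rho^2\asymp(\log n)^{-2}. \tag{5.5}$$

By (A.4), it suffices to show that the total variation distance between the two mixtures tends to zero.

Since $Z$ has all moments, $\Pr(|Z|>\rho^{-1/2})=O(n^{-2})$. We may thus replace its law by its conditional law given $|Z|\le\rho^{-1/2}$, at a cost $O(1/n)$ in total variation. After this replacement, $|\mathbf a(U)^\top Z|\le1$ for every $\mathbf a$ in the support of the prior.

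**Step 2. Conditioning.** Let $\mathcal D$ consist of the observations with $|Y_i|>2$, together with their indices. For $|y|\le2$, the first factor in (5.4) equals $g_*(0)$. The function $W_{\mathbf a}$ vanishes for $|y|>2$ and integrates to zero in $y$. Hence $(\mathbf a,\mathcal D)$ has the same law under both hypotheses. Denote the common posterior of $\mathbf a$ by $\pi_{\mathcal D}$.

Let $Q$ be the product of the design law and the uniform law on $[-2,2]$. Given $(\mathbf a,\mathcal D)$, the remaining $n'\le n$ observations are i.i.d. with density $1-\iota W_{\mathbf a}$ relative to $Q$. Given $\mathcal D$, the chi-square divergence between the mixtures is therefore

$$E_{\mathbf a,\tilde{\mathbf a}}\Bigl(1+\int W_{\mathbf a}W_{\tilde{\mathbf a}}\,dQ\Bigr)^{n'}-1, \tag{5.6}$$

where $\mathbf a$ and $\tilde{\mathbf a}$ are independent draws from $\pi_{\mathcal D}$.

Let $R(t)=\int\omega'(v)\omega'(v+t)dv$. Define $\Phi(y)=ER(y^\top Z)$ for $y\in\mathbb R^p$, using the original law of $Z$. This function is bounded. Since $\mathcal F\omega(\xi)=O(|\xi|^p)$ at zero, Fourier inversion of $R$ gives

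$$\|\Phi\|_1\le\frac{\|\mathcal Ff_Z\|_1}{2\pi}\int|\xi|^{2-p}|\mathcal F\omega(\xi)|^2d\xi<\infty.$$

Now

$$\int W_{\mathbf a}W_{\tilde{\mathbf a}}\,dQ=\frac1{4w}E\bigl[\alpha(X)^2R\bigl((\mathbf a-\tilde{\mathbf a})(U)^\top Z/w\bigr)\bigr].$$

The truncation of $Z$ changes $\Phi$ by $O(n^{-2})$ uniformly. Consequently, (5.6) is at most $e^{C/n}Ee^{\Lambda\mathcal O}-1$, where

$$\Lambda=\frac{Cnh^d\Delta^2}w,\qquad \mathcal O=\int_{[0,1]^q}\Gamma(u)\,du,\qquad \Gamma(u)=\Bigl|\Phi\Bigl(\frac{\mathbf a(u)-\tilde{\mathbf a}(u)}w\Bigr)\Bigr|.$$

**Step 3. The posterior remains spread out.** We claim that $\mathcal D$ has the following property with probability tending to one.

$(*)$ Under $\pi_{\mathcal D}$, the conditional density of each $\vartheta_{lk}$, given any values of the other coefficients, is at most $2^{1-p}$.

Work under hypothesis $0$. The posterior density is proportional to $\exp\sum_{i=1}^n\lambda(Y_i-\mathbf a(U_i)^\top Z_i)$, because the terms with $|Y_i|\le2$ do not depend on $\mathbf a$. By (5.5) and the bound on $\lambda''$, the gradient of the exponent in $\vartheta_{lk}$ has norm at most

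$$\rho\Bigl|\sum_iB_{lk}(U_i)Z_i\lambda'(\varepsilon_i)\Bigr|+C\rho^2\sum_iB_{lk}(U_i)|Z_i|^2,$$

uniformly over the support of the prior. The terms of the first sum have mean zero, and $EB_{lk}(U)\le C\delta^q$. There are only polynomially many pairs $(l,k)$. By (A.1) and (5.5), with probability $1-O(1/n)$ all these gradients are bounded by

$$C\rho\bigl(\sqrt{n\delta^q\log n}+\rho^{-1/2}\log n\bigr)+C\rho^2\bigl(n\delta^q+\rho^{-1}\log n\bigr)=o(1).$$

This proves $(*)$.

**Step 4. Moments of the overlap.** Assume $(*)$ and fix $\tilde{\mathbf a}$. For a sufficiently large constant $C_1$, define the nonincreasing function

$$H(t)=C_1\min\Bigl\{1,\Bigl(\frac{w\log n}{\min(t,\delta)^\gamma}\Bigr)^p\Bigr\}.$$

Take distinct points $u_0=0,u_1,\dots,u_m$ of $[0,1]^q$, and put $t_i=\min_{0\le j<i}|u_i-u_j|_\infty$. We claim that

$$E\prod_{i=1}^m\Gamma(u_i)\le\prod_{i=1}^mH(t_i). \tag{5.7}$$

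Let $l$ be the least integer $l\ge l_0$ with $2^{-l}\le t_m/2$. Then $2^{-l}\ge\min(t_m,\delta)/4$.

If $l>l_1$, then $\min(t_m,\delta)^\gamma\le C/n\le w$, and so $\Gamma(u_m)\le\|\Phi\|_\infty\le H(t_m)$.

If $l\le l_1$, let $k$ be a lattice point nearest to $2^lu_m$. Then $B_{lk}(u_m)=1$, while $B_{lk}(u_j)=0$ for $j<m$. Condition on all coefficients except $\vartheta_{lk}$. This fixes $\Gamma(u_1),\dots,\Gamma(u_{m-1})$. By $(*)$, the conditional mean of $\Gamma(u_m)$ is at most

$$\min\bigl\{\|\Phi\|_\infty,\ (2^{l\gamma}w\log n)^p\|\Phi\|_1\bigr\}\le H(t_m).$$

Induction on $m$ now proves (5.7).

Put $\bar H=\int_{[-1,1]^q}H(|u|_\infty)\,du$. Since $H(t_i)\le\sum_{j<i}H(|u_i-u_j|_\infty)$, the integral of $H(t_i)$ over $u_i$ is at most $i\bar H$. Integrating (5.7) successively over $u_m,\dots,u_1$ gives $E\mathcal O^m\le m!\,\bar H^m$. Therefore

$$Ee^{\Lambda\mathcal O}\le(1-\Lambda\bar H)^{-1}\qquad\text{whenever }\Lambda\bar H<1. \tag{5.8}$$

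**Step 5. Conclusion.** We have

$$\bar H\le C(\log n)^{p+1}\bigl\{w^{q/\gamma}+(w/\delta^\gamma)^p\bigr\}.$$

This is immediate if $w^{1/\gamma}\ge\delta$. Otherwise, split $\int_0^1t^{q-1}H(t)\,dt$ at $w^{1/\gamma}$ and at $\delta$. The outer intervals give the two displayed terms. On the middle interval, $w^pt^{q-p\gamma}$ is bounded by its values at the endpoints, and $\int dt/t\le C\log n$.

Substituting $w\asymp\Delta^{1/s}$ and $\delta^\gamma\asymp n^{-\mu}$ yields

$$\Lambda\bar H\le C(\log n)^{p+1}\bigl\{n\Delta^{1/\nu_2}+(n\Delta^{1/\nu_1})^{1+p\mu}\bigr\}.$$

Because $\nu_1,\nu_2\le\nu<1/2$, both $n\Delta^{1/\nu_1}$ and $n\Delta^{1/\nu_2}$ are at most $(\log n)^{-2p-2}$. Thus $\Lambda\bar H\to0$.

By (5.8), the divergence (5.6) tends to zero uniformly over all $\mathcal D$ satisfying $(*)$. Since $(*)$ has probability tending to one, the total variation distance between the mixtures tends to zero. By (A.4), the maximal risk of every estimator is at least $(1-o(1))\Delta/2$. ∎

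## Appendix

**Standard Inequalities**

**(A.1) Bernstein's inequality** [18, Lemma 2.2.9]. Let $W_1,\dots,W_n$ be independent and real, with $|W_i|\le b$ and $n^{-1}\sum_iEW_i^2\le\sigma^2$. For $x>0$, with probability at least $1-2e^{-x}$,

$$\Bigl|\frac1n\sum_i(W_i-EW_i)\Bigr|\le C\bigl(\sigma\sqrt{x/n}+bx/n\bigr),$$

where $C$ is universal.

**(A.2) Maximal inequality** [19, Section 7]. Let $(A_i,B_i)\in\mathbb R\times\mathbb R^m$ be independent, and let $H$ range over the closed half-spaces and the whole of $\mathbb R^m$. Then

$$E\sup_H\Bigl|\sum_i\bigl(A_i1_H(B_i)-E[A_i1_H(B_i)]\bigr)\Bigr|\le C_m\Bigl(\sum_iEA_i^2\Bigr)^{1/2}.$$

**(A.3) Entropy of Hölder balls** [18, Theorem 2.7.1]. For $0<w\le1$, a fixed ball of $C^\gamma([0,1]^q)$ has a $w$-net in supremum norm with at most $\exp(Cw^{-q/\gamma})$ elements.

**(A.4) Le Cam's bound** [20, Chapter 2]. Consider two mixtures of sample laws under which the target equals $0$ and $\Delta$, respectively. Let $\mathrm{TV}$ be their total variation distance. Every estimator has maximal absolute risk at least $\Delta(1-\mathrm{TV})/2$. Moreover, $\mathrm{TV}^2$ is bounded by both the Kullback–Leibler and the chi-square divergence.
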